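\documentclass[twoside]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Extrapolating from the ensemble Kalman to the particle filter]
{Extrapolating across the bridge between the ensemble Kalman and particle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The filter of Frei and K\"unsch joins the ensemble Kalman update to the Bayes
update by a one-parameter path. With $q$ observations, only a piece of length
about $q^{-1/2}$ at the Kalman end has usable weights. We show that this piece
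can be enough. If the path is bounded and analytic in a fixed complex domain,
and the weights have bounded second moments on a disc of that size, then
extrapolation with signed weights estimates a posterior expectation to within
$\eps$ from $q^{O(\log(1/\eps))}$ independent forecast particles. For a linear
Gaussian observation model we find the exact limit of the minimax error under
these conditions. It is $Br^{k+1}$ when the ensemble size lies well between
$q^k$ and $q^{k+1}$, where $B$ bounds the variation of the path and $r<1$ is
determined by the domain. For local test functions and suitably bounded
sitewise likelihoods, we verify the conditions for Markov random fields with
strong spatial mixing, and, for analytic data, for weakly coupled lattices of
expanding maps without system noise. For the latter the error bound is uniform
in time and, with a spatial window, in the size of the lattice.
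\end{abstract}

\maketitle

\section{Introduction}

In large data assimilation problems the forecast distribution is known only
through an ensemble of model runs, and the update has to turn this ensemble into
information about the posterior. The ensemble Kalman filter does so with few
particles, but it is close to the Bayes update only under conditions such as near
Gaussianity \citep{carrillo24}. The particle filter is consistent, but its
weights collapse unless the ensemble size is exponential in the number $q$ of
informative observations \citep{snyder08,bengtsson08,agapiou17,chatterjee18}.

The main rigorous remedies need more than an ensemble. Tempering has polynomial
cost for product targets when it is combined with Markov chain moves
\citep{beskos14}, and these moves require the forecast density. Localization
gives dimension-free bounds \citep{rebeschini15}, but it requires a known
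geometry, and the theory assumes transition densities bounded above and below.
\citet{frei13} proposed to work with the ensemble alone. They assimilate a
fraction $\gamma$ of the log likelihood by a Kalman step and the remainder by
weights; see \citet{klebanov26} for a recent related scheme. Their variance
calculation indicates that $1-\gamma$ must be of order $q^{-1/2}$, so that the
Bayes end $\gamma=0$ is out of reach. They suggested splitting the update into
many steps as a way forward. The underlying question is whether a global update
can be close to the Bayes update for a strongly non-Gaussian forecast, with an
ensemble of polynomial size.

We show that splitting does not achieve this, at least with isotropic gains,
and that extrapolation does. The derivative of order $k$ of the update at
$\gamma=1$ can be estimated from about $q^k$ particles. If the dependence on
$\gamma$ is analytic uniformly in the dimension, then $k$ derivatives determine
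the value at $\gamma=0$ up to an error that decreases geometrically in $k$. We
prove that this rate is optimal among all procedures, including its constant:
each further power of $q$ in the ensemble size reduces the minimax error by one
fixed factor. We then prove the required analyticity, for local test functions
and sitewise observations, in two classes of models which are far from Gaussian.
One is the class of Markov random fields with strong spatial mixing. The other
consists of weakly coupled deterministic chaotic lattices, which have no
transition densities at all.

The closest earlier work is by \citet{xi25}. They prove that tempered posterior
expectations are analytic for a given model, and extrapolate them by Gaussian
process regression in order to reduce variance. Our contribution concerns the
dependence on the dimension: the polynomial ensemble size, the exact minimax
error, and analyticity with constants free of the dimension. Continuing a
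truncated series through a zero-free region is the interpolation method of
\citet{barvinok16}, where the coefficients are computed from a known model.
Estimating Taylor coefficients by simulation in place of reweighting is familiar
in lattice field theory \citep{allton02}. Other tools are credited where they are
used.

Section~\ref{sec:setting} sets up the problem and treats the split update.
Section~\ref{sec:method} describes the extrapolated filter and bounds its error,
and Section~\ref{sec:order} determines the best order. Section~\ref{sec:single}
deals with single updates of random fields, and Section~\ref{sec:many} with
filtering over many cycles. Limitations are discussed in
Section~\ref{sec:outlook}. The proofs are collected in the appendix.

\section{Problem setting and background}
\label{sec:setting}

Let $x^1,\dots,x^N$ be independent draws from the forecast distribution $\pi$.
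The observation $y$ is fixed, and $\ell$ is its likelihood. We write
$\pi h=\int h\,d\pi$, and we want to estimate the posterior expectation
$\pi^uh=\pi(\ell h)/\pi(\ell)$ of a real function $h$.

\subsection{The bridge as a path}
Suppose first that $y=Hx+\epsilon$ with Gaussian noise, scaled so that
$\epsilon\sim\N(0,I)$. Let $P$ be a nonrandom positive semidefinite matrix,
to be used as the forecast covariance. Put
\[
z=1-\gamma,\qquad S=HPH',\qquad D_z=I+(1-z)(2S+S^2).
\]
The update of \citet[Section 3.1]{frei13} is a Gaussian mixture with one
component for each particle. Because
$(I+\gamma S)^2+\gamma(1-\gamma)S^2=D_z$ and
$D_z+(1-\gamma)S=(I+S)(I+\gamma S)$, their formulas simplify as follows.
The component belonging to a particle $x$ has weight proportional to
\begin{equation}\label{eq:w}
w_z(x)=\exp\Bigl(-\frac z2(y-Hx)'D_z^{-1}(y-Hx)\Bigr),
\end{equation}
and it equals
\begin{equation}\label{eq:comp}
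\N\bigl(x+(1-z)PH'(I+S)D_z^{-1}(y-Hx),\ (1-z)PH'D_z^{-1}HP\bigr).
\end{equation}
Let $h_z(x)$ be the expectation of $h$ under \eqref{eq:comp}. The estimate of
$\pi^uh$ and its population version are
\begin{equation}\label{eq:F}
F^N(z)=\frac{\sum_jw_z(x^j)h_z(x^j)}{\sum_jw_z(x^j)},\qquad
F(z)=\frac{\pi(w_zh_z)}{\pi(w_z)}.
\end{equation}
Thus $F^N(0)$ is the ensemble Kalman estimate, $F^N(1)$ is the particle filter
estimate, and $F(1)=\pi^uh$. If $h$ is a polynomial, the formulas also make sense
for complex $z$.

More generally, a \emph{path} is a family $(w_z,h_z)$, real with $w_z\geq0$ for
$z\in[0,1]$, such that $w_0=1$, $w_1\propto\ell$ and $h_1=h$. We call
\eqref{eq:w}--\eqref{eq:comp} the \emph{bridge}. For $P=0$ it becomes the
\emph{tempering path} $w_z=\ell^z$, $h_z=h$, which is defined for every positive
likelihood.

\subsection{Splitting the update}
\citet[Section 7]{frei13} propose $L$ successive steps with Kalman exponents
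$\gamma_i$ and particle exponents $\delta_i$, each followed by resampling. They
conjecture that $L=O(q)$ retains the diversity of the sample as
$\sum\gamma_i\to0$. Let $H=I$, and let the covariance used in step $i$ be $p_iI$
with $0\le p_i\leq1$. Then each step has the form
\begin{equation}\label{eq:step}
x^j\leftarrow y+a_i(x^{I(j)}-y)+\sigma_i\xi^j,\qquad \xi^j\text{ independent }\N(0,I),
\end{equation}
with $0\leq a_i\leq1$ and $\sum_i\sigma_i^2\leq\sum_i\gamma_ip_i^2\leq1$. The
indices $I(j)$ are drawn by an unbiased resampling scheme from weights
proportional to $\exp(-\beta_i|x^j-y|^2)$, where $\beta_i\geq0$. We allow the
parameters to depend on the current and earlier distances $|x^j-y|$. This covers
choices based on the effective sample size.

\begin{proposition}\label{prop:split}
Let $q$ be even, let $\pi$ be uniform on $\{-1,1\}^q$, and let
$y=(1,2,1,2,\dots)'$. Denote by $m$ the posterior mean, and by $\bar x$ the
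ensemble mean after any number $L$ of steps \eqref{eq:step}. Then
\[
q^{-1/2}\,\E|\bar x-m|\geq\frac16-6\sqrt{\frac{\log(2N)}q}.
\]
\end{proposition}

In this example the Kalman mean $y/2$ has error $0.187$ on the same scale.
Whatever diversity the split update retains, it can remove only a small part of
this bias unless $N$ is exponential in $q$.

\section{Crossing the bridge: The extrapolated filter}
\label{sec:method}

\subsection{The new method}
Let $\psi$ be analytic and injective near the closed unit disc and real on the
real axis, with $\psi(0)=0$ and $\psi(r)=1$ for some $r\in(0,1)$. Let $\Omega$ be
the image of the open disc. It contains $[0,1]$, and we put
$c_\Omega=\sup_{z\in\Omega}|z|$. An explicit choice is
\begin{equation}\label{eq:psi}
\psi(\zeta)=\frac{\log(1-r\zeta)}{\log(1-r^2)}.
\end{equation}
For this map $\Omega$ lies within distance $2/|\log(1-r^2)|$ of $[0,1]$, so it
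fits into any given neighbourhood of $[0,1]$ when $r$ is close to one.

\begin{algorithm}[h]
\caption{Extrapolated filter of order $k$, with bound $B$}
\begin{tabbing}
1. Expand $w_{\psi(\zeta)}(x^j)$ and $h_{\psi(\zeta)}(x^j)$ in powers of $\zeta$ up to order $k$.\\
2. Divide the series in \eqref{eq:F} to obtain
$F^N(\psi(\zeta))=F^N(0)+\sum_{i=1}^ka_i^N\zeta^i+O(\zeta^{k+1})$.\\
3. Compute $\sum_{i=1}^k\bigl(1-r^{2(k+1-i)}\bigr)r^ia_i^N$ and truncate it to $[-B,B]$.\\
4. Add the result to $F^N(0)$ and call the sum $\widehat F_k$.
\end{tabbing}
\end{algorithm}

The multipliers in step 3 come from the classical optimal recovery of bounded
analytic functions; see \citet{micchelli77}. For the bridge, order zero is the
ensemble Kalman estimate. For the tempering path, the estimate before truncation
is $\sum_j\omega_jh(x^j)$, where the $\omega_j$ sum to one and do not depend on
$h$. They are computed from the $N$ numbers $\Lambda_j=\log\ell(x^j)$ in
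$O(Nk^2)$ operations. For instance, $k=1$ gives
\[
\omega_j=N^{-1}\bigl\{1+(1-r^2)r\psi'(0)(\Lambda_j-\bar\Lambda)\bigr\}.
\]
These weights can be negative, which is why the lower bounds for importance
sampling do not apply.

\subsection{An error bound}
We use two conditions, with constants $B$, $K$ and $\tau\geq1$.
\begin{itemize}
\item[(A)] The function $F$ on $[0,1]$ extends analytically to $\Omega$, and
$|F-F(0)|\leq B$ there.
\item[(W)] On the disc $|z|<2/\tau$, the functions $w_z(x)$ and $h_z(x)$ are
analytic in $z$, the moment $\pi|w_z|^2$ is bounded, and
\[
0<\pi|w_z|^2\leq2|\pi w_z|^2,\qquad \pi|w_zh_z|^2\leq K^2|\pi w_z|^2 .
\]
\end{itemize}
The first inequality in (W) says that the population effective sample size is at
least $N/2$ on a small disc. Typically $\tau$ is of order $\sqrt q$. Condition
(A), with constants free of $q$, excludes a phase transition along the path. For
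the bridge, $B=0$ if $\pi$ is Gaussian with covariance $P$
\citep[Theorem 1]{frei13}, but we do not assume that $B$ is small.

\begin{theorem}\label{thm:upper}
Under {\rm(A)} and {\rm(W)}, for all $k\geq0$ and $N\geq1$,
\[
\E|\widehat F_k-\pi^uh|\leq Br^{k+1}
+\frac{5K(k+1)(c_\Omega\tau)^k}{\sqrt N}+\frac{11B}N .
\]
In particular, if $\tau\leq C_0\sqrt q$ and $0<\eps\leq1/2$, there is an order
$k\leq C\log(1/\eps)$ for which the error is at most $\eps$ whenever
\begin{equation}\label{eq:size}
N\geq(2q)^{C\log(1/\eps)}.
\end{equation}
Here $C$ depends only on $\psi$, $B$, $K$ and $C_0$.
\end{theorem}

\subsection{Checking the conditions in high dimensions}
Let $x=(x_v)_{v\in V}$ with $V$ finite. For each $v$ fix a Banach algebra of
bounded measurable complex functions of $x_v$, with $\|1\|=1$ and
$\|\bar u\|=\|u\|\geq\sup|u|$. A \emph{product path} with constants $b\geq1$,
$0<\eta\leq1$ and $s$ is a path of the form
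\[
w_z=\prod_{v\in V}g_v(z),\qquad h_z=\prod_{v\in J}h_v(z),\qquad |J|\leq s .
\]
We require that $g_v$ and $h_v$ are analytic on the $\eta$-neighbourhood of
$[0,1]$, with values of norm at most $b$ in the algebra at $v$. We also require
that $g_v(0)=1$, and that $g_v\equiv1$ for all but at most $q$ sites, where
$q\ge1$. Test functions of this form give the mixed moments, and for the
supremum norm the distribution functions, of any $s$ sites.

For any family of factors $g=(g_v)$, put $Z(g)=\pi(\prod_vg_v)$. Both conditions
follow from the absence of zeros:
\begin{itemize}
\item[(Z)] $Z(g)\neq0$ whenever $\max_v\|g_v-g_v(z)\|\leq\eta$ for some $z\in[0,1]$.
\end{itemize}

\begin{lemma}\label{lem:Z}
A product path which satisfies {\rm(Z)} satisfies {\rm(A)} and {\rm(W)}, with the
map \eqref{eq:psi} and $\tau=C_0\sqrt q$. The constants $r$, $B$, $K$ and $C_0$
depend only on $b$, $\eta$ and $s$.
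\end{lemma}

\section{Choice of the order $k$}
\label{sec:order}

Theorem~\ref{thm:upper} suggests taking the largest $k$ with $q^k\ll N$. We show
that no procedure can improve on this choice, even one which uses all
coordinates of all particles.

Let the state be in $\R^{q+1}$. The first $q$ coordinates are observed with
standard Gaussian noise, $y=(1,\dots,1)'$, and we estimate the posterior mean of
the unobserved coordinate $h(x)=x_{q+1}$. We use the bridge with $P=pI$ for a
fixed $p\geq0$, and put
\[
\beta(z)=\frac z{1+(1-z)(2p+p^2)},\qquad t(z)=\tanh\beta(z).
\]
Assume that $t$ is analytic and injective near the closure of $\Omega$. This
holds for \eqref{eq:psi} when $r$ is close to one. Fix $B>0$, and let
$\mathcal P_q$ be the set of all forecast distributions for which the bridge
satisfies (A), and (W) with $K=2$ and $\tau=C_0\sqrt q$.

\begin{theorem}\label{thm:minimax}
In this setting, let $C_0$ be sufficiently large, depending on $p$. Let $k\geq0$
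be an integer, and let $q\to\infty$ with $N/q^k\to\infty$ and $N/q^{k+1}\to0$.
Then
\[
\inf_{\widehat\theta}\ \sup_{\pi\in\mathcal P_q}\
\E\bigl|\widehat\theta(x^1,\dots,x^N)-\pi^uh\bigr|\longrightarrow Br^{k+1},
\]
where the infimum is over all, possibly randomized, estimators. The extrapolated
filter of order $k$ attains this limit.
\end{theorem}

As a function of $\log N/\log q$, the minimax error is thus a staircase. On the
first step, $1\ll N\ll q$, the ensemble Kalman update with the prescribed
covariance is already minimax. Each later step is reached by one more derivative
of the bridge.

Some condition like (A) is needed for any polynomial bound. Let the first $q$
coordinates be uniform signs, and shift $x_{q+1}$ on the event that their average
exceeds $1/2$. This event has forecast probability at most $e^{-q/8}$, so a
polynomial ensemble misses it. Its posterior probability tends to one.

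\section{Single updates: Random fields with decaying correlations}
\label{sec:single}

\subsection{Description of the setup}
Let $V$ be the vertex set of a graph with degrees at most $\Delta$. Let $\pi$
have density proportional to $\exp\sum_QU_Q(x_Q)$ with respect to a product of
probability measures $m_v$. The sum is over the cliques $Q$ of the graph, and
$|U_Q|\leq b$. Consider a product path, for the supremum norm, with
\begin{equation}\label{eq:lower}
g_v(z)\geq0,\qquad m_v(g_v(z))\geq1/b\qquad(0\leq z\leq1).
\end{equation}
When $\ell=\prod_v\ell_v(x_v)$, the following paths qualify for suitable $b$ and
$\eta$:
\begin{itemize}
\item the tempering path, if the $\log\ell_v$ are uniformly bounded;
\item the bridge, if $h$ is a monomial, $H$ and $P$ are block diagonal over the
sites, and the blocks, the states and the observations are uniformly bounded;
\item the path $g_v(z)=1-z+z\ell_v/m_v(\ell_v)$, $h_z=h$, if the ratios
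$\ell_v/m_v(\ell_v)$ are uniformly bounded. For uniform $m_v$ on a fixed finite
set, this holds for every likelihood and every $y$.
\end{itemize}

Our assumption on the dependence is a form of strong spatial mixing at a single
scale. It involves only the real distributions $\pi_z\propto w_z\pi$,
$0\le z\le1$.
\begin{itemize}
\item[(M)] There are integers $l,n\geq1$ such that each sphere
$\partial_v=\{u:\mathrm{dist}(u,v)=l\}$ has at most $n$ sites, and the following
holds. Let $z\in[0,1]$ and $v\in W\subset\{u:\mathrm{dist}(u,v)<l\}$. Then
changing the values on $\partial_v$ changes the conditional law under $\pi_z$ of
$x_v$ given $x_{V\setminus W}$ by at most $1/(20n)$ in $L^1$ norm.
\end{itemize}

\begin{theorem}\label{thm:field}
In this setup, {\rm(M)} implies {\rm(A)} and {\rm(W)} with $\tau=C_0\sqrt q$. All
constants depend only on $\Delta,l,n,b,\eta$ and $s$. Hence the extrapolated
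filter attains error $\eps$ with the ensemble size \eqref{eq:size}.
\end{theorem}

The filter uses neither the graph nor the potentials. That strong mixing implies
analyticity goes back to \citet{dobrushin87}. We give a short proof for general
graphs and state spaces, based on a splitting of conditional expectations like
the one in the sampler of \citet{anand22}.

\subsection{Examples}
In the following cases (M) holds whatever the factors $g_v$ are.

\emph{Weak interactions.} If $\sum_{Q\ni v,\,|Q|\geq2}|U_Q|\leq\delta$ for all
$v$, then two conditional densities of $x_v$ given all other sites have ratio at
most $e^{4\delta}$. So (M) holds with $l=1$ when $\delta$ is small in terms of
$\Delta$. This includes the example of Proposition~\ref{prop:split}. There,
extrapolation estimates each coordinate of the posterior mean to any fixed
accuracy from polynomially many particles.

\emph{Chains.} If the graph is a path, no smallness is needed. The conditional
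laws are Markov chains whose transition densities from any two states have ratio
at least $e^{-4b}$. The influence of $\partial_v$ is therefore at most
$4(1-e^{-4b})^l$, and $n=2$.

\emph{Ising fields up to the critical point.} Consider the ferromagnetic Ising
model on a box of $\Z^d$ above the critical temperature.
\citet[Corollary 1.8]{ding23} show that the influence of one boundary spin decays
exponentially with the distance, uniformly over all finite domains and all
external fields. Since spheres grow polynomially, (M) holds for large $l$.

Even for chains, the exponent in \eqref{eq:size} has the right order for
procedures which, like the tempering path, use only the total likelihood.

\begin{proposition}\label{prop:chain}
Let $1\leq k\leq q$ and $N\leq\binom qk$. There are two chains of length $q$ with
four states per site and $|U_Q|\leq\log2$, a common likelihood with
$|\log\ell_v|\le1$, and a function $h$ of one site with $|h|=1$, with the
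following property. Every estimator of $\pi^uh$ based on the pairs
$(h(x^j),\ell(x^j))$ has mean absolute error at least $3^{-k-1}$ for one of the
two chains.
\end{proposition}

\section{Filtering with many cycles: A deterministic chaotic lattice}
\label{sec:many}

The test beds of \citet{frei13} are spatially extended and have no system noise.
We consider a standard mathematical model of extended deterministic chaos. Let
$V$ be a box or a discrete torus of dimension $d$ with $q$ sites. The state $x_t$
lies in $(\R/\Z)^V$, the initial state is uniform, and
\begin{equation}\label{eq:cml}
x_{t+1}=\Phi\bigl((f(x_{t,v}))_{v\in V}\bigr),\qquad
\Phi(x)_v=x_v+\kappa\,c_v(x)\pmod 1 .
\end{equation}
Here $f$ is a real analytic circle map with $f'>1$, and $c_v$ depends only on
$v$ and its neighbours. The log likelihood of the observations up to time $T$ is
$\sum_{t\leq T}\sum_v\lambda_{t,v}(x_{t,v})$, with $\lambda_{t,v}=0$ where nothing
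is observed. The test function is $h=\prod_{v\in J}h_v(x_{T,v})$ with $|J|\leq s$.
We assume that the real functions $c_v$, $\lambda_{t,v}$ and $h_v$ extend
analytically to imaginary parts of size less than $a_0$ in each variable, and are
bounded there by $b$. Additive von Mises or wrapped normal noise satisfies this
uniformly in the observations.

We run $N$ independent trajectories of \eqref{eq:cml} and never resample them.
At time $T$ we apply the extrapolated filter to the tempering path of the
observations in a window which covers the last $n$ cycles. Storage and work per
cycle therefore do not grow with $T$.

\begin{theorem}\label{thm:cml}
There are $\kappa_0>0$, $C$, and filter parameters $r$ and $B$, depending only on
$f,d,a_0,b$ and $s$, with the following property. For $0<\eps\leq1/10$ one can
choose $n,k\leq C\log(1/\eps)$ such that
\[
\E\bigl|\widehat F_k-\E[h\mid y_{0:T}]\bigr|\leq\eps
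\]
for all $|\kappa|\leq\kappa_0$, all $V$, all $T$ and all observations as above,
in each of the following cases.
\begin{itemize}
\item[(a)] The window contains all sites, and
$N\geq(2q\log(1/\eps))^{C\log(1/\eps)}$.
\item[(b)] The window contains the sites within distance $n$ of $J$, and
$N\geq\eps^{-C\log\log(1/\eps)}$.
\end{itemize}
\end{theorem}

Part (a) uses no spatial localization. In part (b) the ensemble size is
independent of the dimension and nearly polynomial in $1/\eps$. The usual bound
for importance weights on the same window requires
$N\geq\exp(C\log^{d+1}(1/\eps))$. The dimension-free theorem of
\citet{rebeschini15} does not apply to \eqref{eq:cml}, since there are no
transition densities. Stability of the exact filter for expanding maps, without
uniformity in the dimension, was proved by \citet{broecker17}. Our proof follows
the expansions for unobserved coupled analytic maps of \citet{bricmont95} and
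\citet{rugh02}, with the addition of time-dependent likelihood factors which need
not be small.

\section{Outlook}
\label{sec:outlook}

The extrapolated filter returns posterior expectations, not an equally weighted
posterior ensemble. In Section~\ref{sec:many} this does no harm, because the model
forgets its past and a free-running ensemble suffices. We do not know how to feed
the corrections back into the particles with comparable guarantees. We also do not
know whether (A) holds for strongly coupled deterministic systems such as the
Lorenz 96 model.

The constants obtained from Lemma~\ref{lem:Z} can be very large, and we make no
claim about performance at operational ensemble sizes. Indeed,
Theorem~\ref{thm:minimax} shows that when $N\ll q$, a guaranteed gain over the
Kalman update needs structure beyond (A) and (W). Finally, we have taken $P$ to be
nonrandom and $r$ and $B$ to be given. Choosing them from the ensemble remains to
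be studied.

\appendix
\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:split}}
Write $x^j-y=\rho^je^j$ with $\rho^j\geq0$ and $|e^j|=1$. Initially
$(\rho^j)^2\geq q/2$ and $\E(\rho^j)^2=7q/2$. The weights decrease with $\rho^j$,
so resampling does not increase the expected average of the $(\rho^j)^2$. The move
in \eqref{eq:step} adds at most $\sigma_i^2q$. Hence the final average radius
$\bar\rho$ satisfies $\E\bar\rho^2\leq9q/2$.

For a parent with direction $e$, generate the noise as
$\xi=\xi_1e+\xi_2O_e\omega$. Here $\xi_1$ is standard normal, $\xi_2^2$ is
$\chi^2_{q-1}$, $\omega$ is uniform on the unit sphere of $\R^{q-1}$, and $O_e$ is
an isometry onto $e^\perp$. Let $\mathcal G$ be generated by the initial ensemble,
all pairs $(\xi_1,\xi_2)$ and the random numbers used in resampling. By induction,
all radii, parameters and indices are $\mathcal G$-measurable. The child has
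direction $\alpha e+\alpha'O_e\omega$, with $\mathcal G$-measurable coefficients
and $|\alpha|\leq1$. The vector $\omega$ is centred and independent of
$(\mathcal G,e)$. So, given $\mathcal G$, the mean direction of a final particle
is the direction of its initial ancestor times a number in $[-1,1]$.

Let $u$ be the unit vector proportional to $(2,-1,2,-1,\dots)'$. Then $u'y=0$, and
therefore
\[
|\E[u'\bar x\mid\mathcal G]|\leq\bar\rho\,(q/2)^{-1/2}\max_j|u'x^j|,
\]
where the maximum is over the initial ensemble. From
$\E e^{\lambda u'x^j}\leq e^{\lambda^2/2}$ we get $\E e^{(u'x^j)^2/4}\leq\sqrt2$,
and hence $\E\max_j(u'x^j)^2\leq4\log(2N)$. The Cauchy--Schwarz inequality gives
$|\E u'\bar x|\leq6\sqrt{\log(2N)}$. Finally $m_v=\tanh y_v$, so that
$u'm=(2\tanh1-\tanh2)\sqrt{q/10}\geq\sqrt q/6$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}
Write $G(\zeta)=F(\psi(\zeta))-F(0)=\sum_{i\geq1}a_i\zeta^i$. Then $|G|\leq B$ on
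the unit disc and $G(r)=\pi^uh-F(0)$. We have
\[
G(r)-\sum_{i=1}^k(1-r^{2(k+1-i)})r^ia_i=r^{k+1}\sum_{i\geq1}a_ir^{|i-k-1|}.
\]
The last sum is the Poisson integral, at the point $r$, of the boundary values of
$\zeta^{-k-1}G(\zeta)$. The left side is thus at most $Br^{k+1}$ in modulus.

For the sampling error, put $W_z=w_z/\pi w_z$ and
\[
X(z)=\frac1N\sum_jW_z(x^j)-1,\qquad Y(z)=\frac1N\sum_jW_z(x^j)h_z(x^j)-F(z).
\]
By (W), these functions are analytic for $|z|<2/\tau$, with $\E|X(z)|^2\leq1/N$,
$\E|Y(z)|^2\leq K^2/N$ and $|F(z)|\leq K$. If $X_i$ are the Taylor coefficients of
$X$, Parseval's identity gives $\sum_i(2/\tau)^{2i}\E|X_i|^2\leq1/N$. Let
$\|\cdot\|_*$ be the supremum over $|z|\leq1/\tau$. By the Cauchy--Schwarz
inequality,
\[
\E\|X\|_*^2\leq\frac4{3N},\qquad\text{and likewise}\qquad
\E\|Y\|_*^2\leq\frac{4K^2}{3N}.
\]
The event $\mathcal E=\{\|X\|_*\leq1/2\}$ has probability at least $1-16/(3N)$.
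On it, $F^N-F=(Y-FX)/(1+X)$ is analytic for $|z|\leq1/\tau$, and
\[
\E\bigl[\|F^N-F\|_*1_{\mathcal E}\bigr]\leq2\,\E\|Y\|_*+2K\,\E\|X\|_*\leq5K/\sqrt N .
\]
By the Schwarz lemma, $|\psi(\zeta)|\leq c_\Omega|\zeta|$. Cauchy's estimate on
the circle $|\zeta|=1/(c_\Omega\tau)$ gives
$|a_i^N-a_i|\leq(c_\Omega\tau)^i\|F^N-F\|_*$ on $\mathcal E$.

Truncation to $[-B,B]$ does not increase the distance to $G(r)$, and it keeps this
distance at most $2B$ off $\mathcal E$. Also $\E|F^N(0)-F(0)|\leq K/\sqrt N$.
Altogether the error is at most
\[
\frac K{\sqrt N}+Br^{k+1}+\frac{5Kk(c_\Omega\tau)^k}{\sqrt N}+\frac{32B}{3N},
\]
which implies the first claim. For the second, take the smallest $k$ with
$Br^{k+1}\leq\eps/3$. \qed

\subsection*{Proof of Lemma~\ref{lem:Z}}
Fix $z_0\in[0,1]$, and let every $g_v$ be within $\eta/2$ of $g_v(z_0)$. If one
factor $g_v$ is replaced by $g_v+\sigma u$ with $\|u\|\leq1$, then $Z$ becomes an
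affine function of $\sigma$ without zeros in $|\sigma|\leq\eta/2$. Its logarithmic
derivative at $0$ is therefore at most $2/\eta$ in modulus. Integrating along
segments, we get for any two such families
\begin{equation}\label{eq:lip}
|\log Z(g')-\log Z(g)|\leq\frac2\eta\sum_v\|g'_v-g_v\| .
\end{equation}

Now let $|z-z_0|\leq\eta^2/(8b)$. By the Schwarz lemma,
$\|g_v(z)-g_v(z_0)\|\leq\eta/4$. Let $g^\sigma$ be the family $g(z)$ with the
factors at $v\in J$ multiplied by $1+\sigma_vh_v(z)$. Then $F(z)$ is the
coefficient of $\prod_{v\in J}\sigma_v$ in $Z(g^\sigma)/Z(g(z))$. For
$|\sigma_v|\leq\eta/(4b^2)$, this ratio is at most $e^{s/2}$ in modulus by
\eqref{eq:lip}. Hence $F$ is analytic and bounded by $e^{s/2}(4b^2/\eta)^s$ on the
$\eta^2/(8b)$-neighbourhood of $[0,1]$. Choosing $r$ such that $\Omega$ lies in
this neighbourhood proves (A).

Next let $\|u_v\|\leq\delta\leq\eta/4$, with $u_v=0$ at all but $q$ sites. By
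\eqref{eq:lip} with $z_0=0$, the derivative of $\sigma\mapsto\log Z(1+\sigma u)$ is
bounded by $2q\delta/\eta$ on $|\sigma|<\eta/(2\delta)$. At $0$ it equals
$\sum_v\pi u_v$. Applying the Schwarz lemma to this derivative and integrating
over $[0,1]$ gives
\[
\Bigl|\log Z(1+u)-\sum_v\pi u_v\Bigr|\leq4q\delta^2/\eta^2 .
\]
For small $z$, apply this to $u_v=g_v(z)-1=O(|z|)$ and to
$u_v=|g_v(z)|^2-1=2\,\mathrm{Re}(g_v(z)-1)+O(|z|^2)$. The linear terms cancel, and
we obtain
\[
\pi|w_z|^2/|\pi w_z|^2=\exp O(q|z|^2).
\]
This is at most $2$ for $|z|<2/(C_0\sqrt q)$ if $C_0$ is large. Since
$|h_z|\leq b^s$, (W) holds with $K=\sqrt2\,b^s$. \qed

\subsection*{Proof of Theorem~\ref{thm:minimax}}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound we use
Le Cam's two-point inequality. If the target equals $\pm\theta$ under two laws of
the data which are at total variation distance $\mathrm{TV}$, then every estimator
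has mean absolute error at least $|\theta|(1-\mathrm{TV})$ under one of them.

Fix $0<\delta<B$. The set $t(\overline\Omega)$ is a closed Jordan domain,
symmetric about the real axis. The function $\chi=\psi^{-1}\circ t^{-1}$ is
analytic near it and vanishes at $0$. By Runge's theorem, $(\chi(\xi)/\xi)^{k+1}$
is a uniform limit of polynomials on this set, and by symmetry they can be taken
to have real coefficients. Hence there is a real polynomial
$Q(\xi)=\sum_{i=k+1}^{k'}b_i\xi^i$, not depending on $q$, such that
\[
\bigl|Q(t(z))-(B-\delta)\psi^{-1}(z)^{k+1}\bigr|\leq\delta\qquad(z\in\overline\Omega).
\]
In particular, $|Q\circ t|\leq B$ on $\Omega$, and
$\theta:=Q(t(1))\geq Br^{k+1}-2\delta$.

For $u\in\{-1,1\}^q$, let $e_i(u)$ be the average of $\prod_{v\in A}u_v$ over all
sets $A$ of size $i$. Under the uniform law, the $e_i$ are orthogonal and
$\E e_i^2=\binom qi^{-1}$. Put $M(u)=\sum_ib_ie_i(u)$. This function is bounded
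uniformly in $q$, and $\E M^2=O(q^{-k-1})$. Define $\pi_\pm$ by letting
$u=(x_1,\dots,x_q)$ be uniform and $x_{q+1}\sim\N(\pm M(u),1)$ given $u$.

We check that $\pi_\pm\in\mathcal P_q$ for large $q$. By \eqref{eq:w} and
\eqref{eq:comp}, $h_z=h$, and $w_z=\exp\{\beta(z)\sum_v(u_v-1)\}$ on the support.
After weighting with real $z$, the $u_v$ are independent with mean $t(z)$.
Therefore $F(z)=\pm Q(t(z))$, and (A) holds. For complex $z$ near zero,
\[
\frac{\pi_\pm|w_z|^4}{|\pi_\pm w_z|^4}
=\Bigl(\frac{\cosh(4\,\mathrm{Re}\,\beta(z))}{|\cosh\beta(z)|^4}\Bigr)^q
=\exp O(q|z|^2).
\]
This is at most $2$ on $|z|<2/\tau$ if $C_0$ is large in terms of $p$. As
$\pi_\pm h^4\to3$, the Cauchy--Schwarz inequality gives (W) with $K=2$.

The targets under $\pi_\pm$ are $\pm\theta$. The relative entropy between the two
laws of the ensemble is $2N\E M^2=O(N/q^{k+1})\to0$, so $\mathrm{TV}\to0$ by
Pinsker's inequality. The lower limit of the minimax error is thus at least
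$Br^{k+1}-2\delta$, and $\delta$ is arbitrary. \qed

\subsection*{Proof of Theorem~\ref{thm:field}}
By Lemma~\ref{lem:Z}, it suffices to prove (Z) after decreasing $\eta$. Fix
$z\in[0,1]$, write $g^*=g(z)$, and let $\max_v\|g_v-g_v^*\|\leq\eta$. Put
$\vartheta=1/(20n)$. For $W$ as in (M), let $U^W$ be the sum of the potentials
whose cliques meet $W$, and define
\[
E_W^g\varphi=\frac{\int\varphi\,e^{U^W}\prod_{u\in W}g_u\,dm_u}
{\int e^{U^W}\prod_{u\in W}g_u\,dm_u}.
\]
The size of $W$ and $\sup|U^W|$ are bounded in terms of $\Delta$, $l$ and $b$. By
\eqref{eq:lower}, the denominator for $g^*$ is bounded away from zero. So, if
$\eta<1/b$ is small in terms of $\Delta,l,n$ and $b$, then $E^g_W$ is well defined
and
\begin{equation}\label{eq:pert}
\|E_W^g\varphi-E_W^{g^*}\varphi\|\leq\vartheta\|\varphi\| .
\end{equation}

Let $\nu$ be the complex measure $(\prod_vg_v)\pi$. By Fubini's theorem,
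$\nu\varphi=\nu(E_W^g\varphi)$. Let $\Gamma$ be the smallest number such that
\[
|\nu\varphi|\leq\Gamma e^{|A|/n}\|\varphi\|
\]
for all $A\subset V$ and all bounded $\varphi$ depending only on $x_A$. It is
finite. It is also positive, because $m_v(g_v)\neq0$ for all $v$, and so
$\nu\neq0$.

Let $\varphi$ depend on $x_A$ with $A\neq\emptyset$. Choose $v\in A$, put
$A'=A\setminus\{v\}$, and take $W=\{u:\mathrm{dist}(u,v)<l\}\setminus A'$. Then
$E_W^g\varphi$ depends only on the sites in $A'\cup\partial_v$. Let $\varphi_1$ be
obtained from it by setting the coordinates in $\partial_v\setminus A'$ to fixed
values, and put $\varphi_2=E_W^g\varphi-\varphi_1$. The function $\varphi_1$
depends only on $A'$, and $\|\varphi_1\|\leq(1+\vartheta)\|\varphi\|$ by
\eqref{eq:pert}. The coordinates which were reset do not enter $\varphi$, and
$A\cap W=\{v\}$. So (M) and \eqref{eq:pert} give
$\|\varphi_2\|\leq3\vartheta\|\varphi\|$. Consequently
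\[
|\nu\varphi|\leq|\nu\varphi_1|+|\nu\varphi_2|
\leq\Gamma e^{(|A|-1)/n}(1+\vartheta+3e\vartheta)\|\varphi\|
\leq e^{-1/(2n)}\,\Gamma e^{|A|/n}\|\varphi\| .
\]
If $Z(g)=\nu1$ were zero, the same bound would hold for $A=\emptyset$. This would
give $\Gamma\leq e^{-1/(2n)}\Gamma$, a contradiction. \qed

\subsection*{Proof of Proposition~\ref{prop:chain}}
Let $x_v=(u_v,s_v)\in\{-1,1\}^2$, $\ell_v=e^{u_v}$ and $h=s_1$. This is the
likelihood of observing $u_v$ in standard Gaussian noise with $y_v=1$. Let
$\pi_\pm$ have the density
\[
\bigl(1\pm\tfrac12s_ku_k\bigr)\prod_{v<k}\bigl(1+\tfrac12s_vu_vs_{v+1}\bigr)
\]
with respect to the uniform law. Summing over $s_1,s_2,\dots$ in turn shows that
$u$ is uniform and that $\E[s_1\mid u]=\pm2^{-k}u_1\cdots u_k$. The targets are
therefore $\pm(\frac12\tanh1)^k$, and $\frac12\tanh1>\frac13$.

Let $e_k$ be as in the proof of Theorem~\ref{thm:minimax}. By symmetry, the pair
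$(s_1,\sum_vu_v)$ has density $1\pm2^{-k}s_1e_k(u)$ with respect to its law under
the uniform distribution. For $N$ pairs, the $\chi^2$ divergence from that law is
\[
\Bigl(1+4^{-k}\tbinom qk^{-1}\Bigr)^N-1\leq e^{1/4}-1 .
\]
By the triangle inequality, $\mathrm{TV}\leq(e^{1/4}-1)^{1/2}<2/3$. The two-point
inequality completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:cml}}
We regard the trajectory $(x_{t,v})_{t\leq T,\,v\in V}$ as the state. A
\emph{base family} is a family of factors $g^*_{t,v}=\exp\lambda^*_{t,v}$, where
the $\lambda^*_{t,v}$ satisfy the assumptions made on the $\lambda_{t,v}$.
Tempering with $z\in[0,1]$ and deleting observations both produce base families.
We prove (Z) near every base family, and then bound the effect of the window.
Constants depend only on $f,d,a_0,b$ and $s$ unless stated otherwise.

\emph{Step 1: Function spaces.} For a function $u$ on a torus, put
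$\|u\|_\rho=\sum_m|\hat u(m)|e^{\rho|m|_1}$. This is a Banach algebra norm, and it
bounds $u$ for imaginary parts up to $\rho/(2\pi)$. Choose $a<a_0/2$ and
$\alpha<1$ such that the inverse of the lift of $f$ is analytic near the strip
$|\mathrm{Im}\,x|\leq a$, with a nonvanishing derivative of modulus at most
$\alpha$. Fix $2\pi\alpha a<\rho<\rho'<2\pi a$. The norms $\|\cdot\|_{\rho'}$ of
$c_v$, $\lambda^*_{t,v}$ and $h_v$ are bounded by a constant. Let
\[
\LL u(x)=\sum_{f(x')=x}u(x')/f'(x')
\]
be the transfer operator of $f$. The function $\LL u$ is bounded by $C\|u\|_\rho$
on the strip, and so $\|\LL u\|_{\rho'}\leq C\|u\|_\rho$.

The map $\Phi$ transports a density $u$ to
\begin{equation}\label{eq:coupling}
\sum_{j\in\{0,1,\dots\}^V}\ \prod_v\frac{(-\kappa\,\partial/\partial x_v)^{j_v}}{j_v!}\
\Bigl(u\prod_vc_v^{j_v}\Bigr).
\end{equation}
To see this, integrate against a Fourier mode, expand the mode composed with
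$\Phi$ in its Taylor series, and integrate by parts. In one variable, the $j$th
derivative divided by $j!$ has norm at most $(2\pi/(\rho'-\rho))^j$ from
$\|\cdot\|_{\rho'}$ to $\|\cdot\|_\rho$. Hence \eqref{eq:coupling} converges
absolutely for small $\kappa$.

We obtain $Z(g)$ as follows. Start from the density $1$. For $t=0,\dots,T$,
multiply by $\prod_vg_{t,v}$, apply $\LL$ at every site, and apply
\eqref{eq:coupling}. Finally, integrate.

\emph{Step 2: A single site.} Let $\B$ be a product of $n_0\geq1$ operators
$u\mapsto\LL(g^*_{t,v}u)$. Then $\B u$ is a sum over the inverse branches of
$f^{n_0}$, each term being a weight times $u$ composed with the branch. The
branches contract geometrically, so the logarithmic derivative of each weight is
bounded on the strip, uniformly in $n_0$. Consequently
\begin{equation}\label{eq:dist}
\sup_{|\mathrm{Im}\,x|\leq a}|\B u(x)|\leq C\|u\|_\rho\min_{x\in\R}\B1(x),
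\end{equation}
with $C$ independent of $n_0$.

On the real circle, let $\mathcal K_A$ be the cone of positive functions whose
logarithm is $A$-Lipschitz. Each factor of $\B$ maps $\mathcal K_A$ into
$\mathcal K_{\alpha A+C}$. For large $A$, this is a subcone of finite diameter in
the Hilbert metric of $\mathcal K_A$. By Birkhoff's theorem, a linear map of a
cone whose image has finite diameter $D$ contracts this metric by the factor
$\tanh(D/4)$ \citep{birkhoff57,liverani95}. The metric dominates the oscillation
of the logarithm of the ratio of two functions. We apply this to $1$ and
$1+\sigma u$, with $u$ real, $\|u\|_\rho\leq1$ and $\sigma$ a small constant. It
follows that $\B u/\B1$ has oscillation at most $C\vartheta^{n_0}\|u\|_\rho$ for
some $\vartheta<1$, and by linearity the same holds for complex $u$.

Define the probability measure $\mu(u)=\B u(0)/\B1(0)$. By the oscillation bound
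and \eqref{eq:dist}, the $m$th Fourier coefficient of $\B u-\mu(u)\B1$ is at most
$C\min(\vartheta^{n_0},e^{-2\pi a|m|})\|u\|_\rho\min\B1$. Summing over $m$, we get
\begin{equation}\label{eq:rank}
\|\B1\|_\rho\leq C_1\min\B1,\qquad
\|\B u-\mu(u)\B1\|_\rho\leq o(1)\,\|u\|_\rho\min\B1 .
\end{equation}
Here $C_1\geq1$ does not depend on $n_0$, and $o(1)\to0$ as $n_0\to\infty$,
uniformly over base families.

\emph{Step 3: Blocks.} Let $0<\delta<1$ be a small constant, to be fixed in
Step 5 in terms of $C_1$ and $d$ only. Choose $n_0$ such that the $o(1)$ in
\eqref{eq:rank} is at most $\delta/2$. Divide the times $0,\dots,T$ into blocks
$i=1,\dots,I$ of length $n_0$, except that the first may be shorter. A \emph{cell}
is a pair $(i,v)$. Two cells are adjacent if they have the same block and
neighbouring sites, or the same site and consecutive blocks.

Fix a base family, and let $\B_{i,v}$ and $\mu_{i,v}$ be the operator and the
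measure of Step 2 for the cell $(i,v)$. In the first block, we precede all
operators by $u\mapsto(\int u)1$. This does not affect $Z$, and it makes
$\B_{1,v}u=\mu_{1,v}(u)\B_{1,v}1$ exact. Let $\mu_{I+1,v}$ be Lebesgue measure,
and put
\[
\nu_{i,v}=\mu_{i+1,v}(\B_{i,v}1),\qquad \phi_{i,v}=\B_{i,v}1/\nu_{i,v},
\qquad\phi_{0,v}=1 .
\]
Then $\mu_{i+1,v}(\phi_{i,v})=1$ and $\|\phi_{i,v}\|_\rho\leq C_1$. The
$\nu_{i,v}$ are bounded below in terms of $n_0$, by \eqref{eq:dist} and
$\int\B_{i,v}1\geq e^{-bn_0}$.

Now let $g$ be a complex family with $\|g_{t,v}-g^*_{t,v}\|_\rho\leq\eta$, and let
$\B^g_{i,v}$ be its uncoupled block operators. If $\eta$ is small in terms of
$n_0$ and $\delta$, then \eqref{eq:rank} gives
\begin{equation}\label{eq:split}
\B^g_{i,v}u/\nu_{i,v}=\mu_{i,v}(u)\phi_{i,v}+\mathcal R_{i,v}u,\qquad
\|\mathcal R_{i,v}u\|_\rho\leq\delta\|u\|_\rho .
\end{equation}

\emph{Step 4: Polymers.} In the description of $Z(g)$ from Step 1, expand
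\eqref{eq:coupling} at each time $t$, with indices $j_{t,v}$, and expand each
$c_v^{j_{t,v}}$ in its Fourier series. Every term is then a product over sites of
one-dimensional expressions. Call the cell $(i,v)$ \emph{active} if
$j_{t,v}\geq1$ for some $t$ in block $i$. For the set $A$ of active cells, let
$A^+$ consist of $A$ and its spatial neighbours. A cell outside $A^+$ carries the
operator $\B^g_{i,v}$, which we split by \eqref{eq:split}. Call a cell
\emph{marked} if it lies in $A^+$ or carries $\mathcal R_{i,v}$.

Unmarked cells carry operators of rank one, and $\mu_{i+1,v}(\phi_{i,v})=1$. After
division by the $\nu_{i,v}$, the expression at site $v$ is therefore a product
over the maximal runs $i_1,\dots,i_2$ of marked cells. The factor of such a run is
obtained by applying its operators to $\phi_{i_1-1,v}$ and integrating with
respect to $\mu_{i_2+1,v}$. An active cell and its spatial neighbours lie in the
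same connected component of the marked set. So the sum over all terms with a given
marked set factorizes over its components:
\begin{equation}\label{eq:polymer}
Z(g)=\Bigl(\prod_{i,v}\nu_{i,v}\Bigr)\sum_{\{Y_1,\dots,Y_p\}}\omega(Y_1)\cdots\omega(Y_p).
\end{equation}
The sum is over collections of nonempty connected sets of cells, no two of which
overlap or are adjacent. The weight $\omega(Y)$ depends on $g$ only in $Y$, and on
$g^*$ only within distance one of $Y$.

We bound $\omega(Y)$ by products of operator norms. Consider one pair $(t,v)$ with
$j_{t,v}\geq1$. Multiplication by a Fourier mode $m$ of $c_v^{j_{t,v}}$ costs
$e^{\rho'|m|_1}$ in total over the sites concerned. Summing over the modes and over
$j_{t,v}$, and including the derivatives, gives at most
\[
\sum_{j\geq1}\Bigl(\frac{2\pi|\kappa|\,\|c_v\|_{\rho'}}{\rho'-\rho}\Bigr)^j\leq C|\kappa| .
\]
Thus each active cell contributes at most $(1+C|\kappa|)^{n_0}-1\leq C_2|\kappa|$.
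The remaining operators in a cell of $A^+$, divided by $\nu_{i,v}$, contribute at
most $C_2$. Here $C_2\geq1$ depends on $n_0$. Each run contributes a further
factor of at most $C_1$. Therefore
\[
|\omega(Y)|\leq C_1^{|Y|}\sum_{A:\,A^+\subset Y}
(C_2|\kappa|)^{|A|}\,C_2^{|A^+|}\,\delta^{|Y\setminus A^+|}\leq(2C_1\delta)^{|Y|}.
\]
The last inequality holds if $C_2\kappa_0\leq(\delta/C_2)^{2d+1}$, because
$|A^+|\leq(2d+1)|A|$.

\emph{Step 5: Absence of zeros.} Say that two connected sets \emph{touch} if they
overlap or are adjacent. A \emph{cluster} is a collection of such sets which is
connected under touching. We use the theorem of \citet{kotecky86} in the following
form. Suppose that
\[
\sum_{Y'\text{ touching }Y}|\omega(Y')|e^{2|Y'|}\leq|Y|\qquad\text{for all }Y.
\]
Then the sum in \eqref{eq:polymer} equals $\exp\sum_{\mathcal C}\Psi(\mathcal C)$,
where $\mathcal C$ runs over the clusters, $\Psi(\mathcal C)$ depends only on the
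weights of the members of $\mathcal C$, and
\begin{equation}\label{eq:KP}
\sum_{\mathcal C\text{ covering a given cell}}|\Psi(\mathcal C)|
\exp\Bigl(\sum_{Y\in\mathcal C}|Y|\Bigr)\leq1 .
\end{equation}
At most $(e(2d+2))^j$ connected sets of size $j$ contain a given cell. So the
hypothesis holds once $\delta$ is small in terms of $C_1$ and $d$. This fixes
$\delta$, then $n_0$, and then $\eta$ and $\kappa_0$. In particular $Z(g)\neq0$,
and (Z) holds for the tempering path of every window.

\emph{Step 6: The window.} For a base family $g^*$, let $g^\sigma$ be obtained by
multiplying $g^*_{T,v}$ by $1+\sigma_vh_v$ for $v\in J$, where the $|\sigma_v|$
are bounded by a small constant. The posterior expectation of $h$ for this family
is the coefficient of $\prod_{v\in J}\sigma_v$ in $Z(g^\sigma)/Z(g^*)$. The
logarithm of this ratio is a sum over the clusters which cover one of the cells
$(I,v)$, $v\in J$. By \eqref{eq:KP}, it is at most $2s$ in modulus.

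Compare the family of all observations with the family of those in the window.
They differ only in cells at distance at least $n/n_0-1$ from the cells $(I,v)$,
$v\in J$. Clusters of total size less than $n/n_0-3$ thus contribute equally to
the two logarithms. By \eqref{eq:KP}, the logarithms differ by at most
$4se^{3-n/n_0}$. By Cauchy's estimate, the two posterior expectations differ by at
most $Ce^{-n/n_0}$. This is at most $\eps/2$ for some $n\leq C\log(1/\eps)$.

The window contains at most $q'=nq$ factors in case (a), and at most
$q'=sn(2n+1)^d$ in case (b). By Lemma~\ref{lem:Z} and Theorem~\ref{thm:upper}, the
posterior expectation for the window is estimated with error at most $\eps/2$ as
soon as $N\geq(2q')^{C\log(1/\eps)}$. This gives both claims. \qed

\end{document}
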